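# MINIMUM FILLING DISTANCE SEARCH IS RATE-OPTIMAL ON FRACTAL PARETO SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Minimum Filling Distance Search (MFDS) chooses queries that reduce the expected average distance from an unknown Pareto set to the evaluated points. Its loss is defined through the volume of a Pareto manifold. We ask what MFDS does when the prior is rough and the Pareto set is a fractal. For any number of correlated Brownian objectives on an interval, we construct the measure that replaces volume. We then prove that greedy and one-step-look-ahead MFDS are within a constant factor of the Bayes-optimal policy, and even of a designer who is told the Pareto set. For two objectives with correlation $\rho$, the expected loss after $N$ exact evaluations has order $N^{-1-\pi/\arccos\rho}$. Neither a fixed design nor Thompson sampling of Pareto points achieves any exponent below $-1$. If the largest distance replaces the average, the optimal loss grows by a factor of exact order $(\log N)^{\pi/\arccos\rho}$.

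## 1 INTRODUCTION

Multi-objective Bayesian optimization (MOBO) has to find a Pareto set and cover it, using the same evaluations for both tasks. The MFDS paper (Anonymous, n.d.) expresses this by one loss: the distance from a Pareto optimal design to the nearest query, averaged over the Pareto set. Minimizing its expectation is a dynamic program, which MFDS approximates by looking one or two queries ahead. That paper gives a convergence statement for one objective, without a rate, and leaves several objectives open.

The average in this loss uses Riemannian volume, so it presumes that the Pareto set is a manifold. This fails for the classical Wiener prior and for the Matérn-1/2 kernel. Their Pareto sets are fractals of zero length, and a new observation can reveal a new piece or destroy a distant one. We therefore ask: *what does MFDS fill when there is no Pareto manifold, and how fast?*

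We determine the rate up to constants. For two independent Brownian objectives, the expected losses have the following orders.

| Queries chosen by | Average distance | Largest distance |
|---|---|---|
| A designer who knows the Pareto set | $N^{-3}$ | $N^{-3}$ |
| The best sequential policy | $N^{-3}$ | $N^{-3}\log^2N$ |
| MFDS, greedy or one-step-look-ahead | $N^{-3}$ | not analyzed |
| Thompson sampling | not summable in $N$ | not summable in $N$ |
| Any fixed design | at least $N^{-1}$ | at least $N^{-1}$ |

When the Pareto set has positive length, as is typical for smooth objectives, no design beats order $1/N$. Roughness thus makes the problem easier, and MFDS exploits this fully. The main step is an inequality valid after *any* sequence of adaptive queries: if the expected loss is $g$, one more query removes at least $cg^{1+s}$ of it, where $s$ is the fractal exponent of the Pareto set.

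Section 2 sets up the model, and Section 3 extends MFDS to it. Section 4 proves the rate, and Section 5 compares other strategies and losses. Section 6 concludes. Earlier work and deferred proofs are in the *Appendix*.

## 2 BAYESIAN OPTIMIZATION WITH BROWNIAN OBJECTIVES

**Model.** We minimize $m\ge2$ objectives $f=(f_1,\dots,f_m)$ on $[0,1]$. The prior is centered Brownian motion with covariance $\min(t,u)\Sigma$, where $\Sigma$ is a nonsingular correlation matrix. Evaluations are exact. A policy, possibly randomized, produces queries $X_n=\{0,1,x_1,\dots,x_n\}$ and data $\mathcal D_n$. A *gap* is a closed interval between neighboring queries. Given $\mathcal D_n$, the path consists of independent Brownian bridges over the gaps.

We write $|z|$ for the maximum norm and $|I|$ for length. Vector inequalities, and sums of a vector and a scalar, are coordinatewise. Positive constants $c,C$ may change between lines and depend only on $\Sigma$ and their subscripts. The oscillation of $f$ on $I$ is $\omega(I)=\sup_{u,v\in I}|f(u)-f(v)|$. We often use $\mathbb P(\omega(I)\ge a\sqrt{|I|})\le Ce^{-ca^2}$, which also holds on subintervals of a centered bridge.

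**Pareto sets.** Let $\phi(z)=\max_i z_i$. The margin by which a set $U$ dominates a design $t$ is its *depth*
$$\operatorname{dep}_U(t)=-\inf_{u\in U}\phi\big(f(u)-f(t)\big),\qquad \operatorname{dep}=\operatorname{dep}_{[0,1]}.$$
Then $P_r=\{t:\operatorname{dep}(t)\le r\}$ is the $r$-Pareto set, and $P_0$ is the weak Pareto set. Depth increases with $U$ and is 1-Lipschitz in $f(t)$. Any $u$ attaining $\operatorname{dep}(t)$ lies in $P_0$.

**The exponent.** Consider the Lipschitz cone $\mathcal C=\{z:\phi(\Sigma^{1/2}z)>0\}$. Let $\lambda_1$ be the first Dirichlet eigenvalue of its intersection with the unit sphere. Define $p>0$ and $s$ by
$$p(p+m-2)=\lambda_1,\qquad s=1-p.$$
Since $\mathcal C$ strictly contains a half-space, $0<p<1$. For $m=2$ its angle is $\pi+\arccos\rho$, so
$$p=\frac{\pi}{\pi+\arccos\rho},\qquad \frac1s=1+\frac{\pi}{\arccos\rho}.\tag{1}$$

We use one consequence of the heat kernel expansion of Bañuelos & Smits (1997); see Garbit (2009, Lemmas 5.3 and 5.4).

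**Cone fact.** *Fix $z\in\mathcal C$ and $T>0$. Start a standard Brownian motion at $\varepsilon z$ and kill it on leaving $\mathcal C$. Its density at time $T$, multiplied by $\varepsilon^{-p}$, converges in $L^1(\mathcal C)$ to a positive function as $\varepsilon\to0$.*

An *arm* of length $T$ is a process $w(u)=f(t\pm u)-f(t)$, $0\le u\le T$. It *$r$-survives* if $\phi(w)\ge-r$ throughout, an event of probability $S_r(T)$. The exit times from $\mathcal C$ and its closure agree almost surely, so the cone fact and scaling give
$$S_r(T)\asymp(1+T/r^2)^{-p/2},\qquad S_{br}(T)\le Cb^pS_r(T)\quad(b\ge1).\tag{2}$$
For $t<t'$, cutting $[0,1]$ at $t$, $(t+t')/2$ and $t'$ produces four independent arms. Hence
$$\mathbb P(t\in P_\varepsilon,\ t'\in P_{\varepsilon'})\le C(\varepsilon\varepsilon')^{2p}\,t^{-p/2}(t'-t)^{-p}(1-t')^{-p/2}.\tag{3}$$

## 3 MINIMUM FILLING DISTANCE SEARCH ON A FRACTAL

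**The loss.** For $0<\varepsilon\le1$ the set $P_\varepsilon$ has positive length, so the average in equation (14) of the MFDS paper applies to it directly. Put
$$\mu_\varepsilon(dt)=\varepsilon^{-2p}\mathbb 1_{P_\varepsilon}(t)\,dt,\qquad M_\varepsilon=\mu_\varepsilon([0,1]),\qquad \nu_\varepsilon=\mu_\varepsilon/M_\varepsilon.$$

**Proposition 1.** *As $\varepsilon\to0$, $\mu_\varepsilon$ converges weakly, in probability, to a measure $\mu_0$ whose mean $\mathbb E\mu_0$ is absolutely continuous. Almost surely its mass $M_0$ is positive and finite, and $\mu_0$-almost every point is Pareto optimal. In particular $\nu_\varepsilon\to\nu_0=\mu_0/M_0$.*

The proof is in *Appendix* A.5. With $d_{\min}(X,t)=\min_{x\in X}|x-t|$, the MFDS loss becomes
$$G^*(X,\mathcal D)=\mathbb E\Big[\int d_{\min}(X,t)\,\nu_0(dt)\,\Big|\,\mathcal D\Big].$$
The current loss and the best immediate gain are
$$G_n=G^*(X_n,\mathcal D_n),\qquad \Delta_n=G_n-\min_xG^*(X_n\cup\{x\},\mathcal D_n).$$

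**The policies.** *Greedy MFDS* queries a point attaining $\Delta_n$. *One-step-look-ahead (OSLA) MFDS* uses the acquisition function (17) of the MFDS paper,
$$u_n(x)=(G_n-\Delta_n)-\mathbb E[G_{n+1}-\Delta_{n+1}\mid\mathcal D_n,\ x_{n+1}=x],\tag{4}$$
for $N-1$ queries and then makes one greedy query. We allow any measurable choice whose acquisition value is at least that of the greedy point. This includes exact maximization.

**The benchmarks.** The value of the dynamic program is $V_N=\inf\mathbb EG_N$, the infimum being over all policies. A clairvoyant designer, who is shown $f$, achieves
$$V_N^{\rm cl}=\mathbb E\min_{\#X\le N+2}\int d_{\min}(X,t)\,\nu_0(dt)\le V_N.$$

## 4 CONVERGENCE RATE FOR MFDS

The proof has three steps: (1) few cells are close to Pareto optimal, and very few of them are irregular; (2) when no query has a large gain, a query that looks nearly optimal in the data is likely to lie in such a cell; (3) the loss is therefore concentrated on few cells, so one query removes a definite share of it.

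**Theorem 1.** *For greedy MFDS and for OSLA MFDS, and every $N\ge1$,*
$$cN^{-1/s}\le V_N^{\rm cl}\le V_N\le\mathbb EG_N\le CN^{-1/s}.$$

**Theorem 2.** *For every policy and every $n\geq0$, $\ \mathbb E\Delta_n\ge c\,(\mathbb EG_n)^{1+s}$.*

In Lemmas 1–5 we fix $\varepsilon\in(0,1]$ and write $\mu,M,\nu$ for $\mu_\varepsilon,M_\varepsilon,\nu_\varepsilon$. These lemmas do not use Proposition 1, and their constants do not depend on $\varepsilon$. An *$h$-cell* is an interval $[ih,(i+1)h]\cap[0,1]$ of positive length. We write $\mathcal N_h(U)$ for the number of $h$-cells meeting $U$.

**Lemma 1.** *For integers $q\ge1$ and all $R>0$, $\ \|\mathcal N_{R^2}(P_R)\|_q\le C_q(R\wedge1)^{-2s}$. In particular $\|M\|_q\le C_q$.*

**Proof.** Assume $R\le1$ and put $n=\lceil R^{-2}\rceil$. Choose $q$ distinct cells, and let $k_0,\dots,k_q$ count the cells before, between and after them. Cut each stretch between consecutive chosen cells at its midpoint. Each chosen cell $I$ now has two arms leaving its endpoints, of lengths $T_-$ and $T_+$. All arms are independent of each other and of the increments on the chosen cells.

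If $I$ meets $P_R$, both its arms $(R+\omega(I))$-survive. Given the increments on $I$, this has probability at most
$$C(1+\omega(I)/R)^{2p}S_R(T_-)S_R(T_+).\tag{5}$$
So all $q$ cells meet $P_R$ with probability at most $C_q\prod_i(1+k_i)^{-p_i}$, where $p_0=p_q=p/2$ and the other $p_i$ equal $p$. Some $1+k_i$ is at least $n/(q+1)$. Using this for that factor and summing the others freely gives $C_qn^{q-\sum p_i}=C_qn^{sq}$. This bounds the factorial moments, and hence the moments. Finally, $M\le\varepsilon^{2s}\mathcal N_{\varepsilon^2}(P_\varepsilon)$. $\square$

**Definition 1.** *A design $u$ is an $R$-rival of $t$ if $\phi(f(u)-f(t))\le R$. For $K\ge1$, the exceptional set $E(R,K)$ consists of those $t\in P_R$ for which*

*(a) more than $K$ $R$-rivals have mutual distances at least $R^2$, or*

*(b) some $R$-rival lies in an interval $J$ with $|J|\le R^2/K$ and $\omega(J)\ge R/4$.*

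**Lemma 2.** *For all integers $q,k\ge1$, $\ \|\mathcal N_{R^2}(E(R,K))\|_q\le C_{q,k}K^{-k}(R\wedge1)^{-2s}$.*

The next lemma says that resampling the path on a short window can create Pareto mass there.

**Definition 2.** *Let $W=[e_0,e_1]$ have length $\ell$, let $A\ge1$, and put $y=f(e_0)-A\sqrt\ell$. Let $W^c=[0,1]\setminus(e_0,e_1)$, and let $\mathcal O_W$ be the $\sigma$-field generated by $f|_{W^c}$. We call $W$ exposed if $|f(e_1)-f(e_0)|\le A\sqrt\ell$ and $\phi(f(u)-y)\ge-\varepsilon$ for all $u\in W^c$. Its inner and outer masses are*
$$M_W=\varepsilon^{-2p}\big|\{t\in W:\operatorname{dep}_W(t)\le\varepsilon\}\big|,$$
$$L_W=\varepsilon^{-2p}\big|\{t\in W^c:\operatorname{dep}_{W^c}(t)\le\varepsilon,\ \phi(y-f(t))\ge-\varepsilon\}\big|.$$

Exposure and $L_W$ are $\mathcal O_W$-measurable, and $\mu(W)\le M_W$.

**Lemma 3.** *There is $\kappa\in(0,1/2]$ such that the following hold whenever $\varepsilon\le\kappa\sqrt\ell$.*

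*(i) If $W$ meets $P_\varepsilon$ and $\omega(W)\le A\sqrt\ell$, then $W$ is exposed and $\mu(W^c)\ge L_W$.*

*(ii) If $W$ is exposed, then $\mathbb E[M_W^2\mid\mathcal O_W]\le e^{CA^2}\ell^{2s}$. Moreover, with conditional probability at least $e^{-CA^2}$, the middle third of $W$ has $\mu$-mass at least $c\ell^s$ and $\mu(W^c)\le L_W$.*

**Lemma 4.** *Let $\mathcal R(h,a)=\{t:\omega([t-3h,t+3h]\cap[0,1])\ge a\sqrt h\}$. If $\varepsilon^2/\kappa^2\le h\le1$ and $a\ge1$, then $\mathbb E\nu(\mathcal R(h,a))\le Ce^{-ca}$.*

Lemmas 2–4 are proved in *Appendix* A.2–A.4. Now fix a policy and a time $n$, and write $X,\mathcal D$ for $X_n,\mathcal D_n$. Let $G,\Delta$ be the loss and gain defined with $\nu$ in place of $\nu_0$. Put $\bar\nu=\mathbb E[\nu\mid\mathcal D]$ and $\bar M=\mathbb E[M\mid\mathcal D]$. If $I$ is an interval with $|I|\le h$, then querying its midpoint shows that
$$\bar\nu\{t\in I:d_{\min}(X,t)\ge h\}\le2\Delta/h.\tag{6}$$

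The following lemma links the observed front to the true one. For constants $\eta,j_0$, define
$$B(r)=P_{2^{j_0}r}\cup\bigcup_{j>j_0}E(2^jr,2^{\eta j}).$$

**Lemma 5.** *There are $\eta\in(0,1/2]$ and $j_0\ge1$ with the following property. If $\varepsilon\le\kappa r$ and $\Delta\bar M\le r^{2+2s}$, then every $x\in X$ with $\operatorname{dep}_X(x)\le r$ satisfies $\mathbb P(x\in B(r)\mid\mathcal D)\ge1/2$.*

**Proof.** All probabilities are conditional on $\mathcal D$. Put $R_j=2^jr$ and $K_j=2^{\eta j}$. Let $\mathcal J_j$ be the family of gaps longer than $R_j^2/K_j$ whose endpoints are $R_j$-rivals of $x$ and have values at most $R_j$ apart. This family is determined by $\mathcal D$. We claim that
$$\mathbb P(J\cap P_0\neq\emptyset)\le K_j^{-3}\qquad(j>j_0,\ J\in\mathcal J_j).\tag{7}$$

Write $R=R_j$ and $K=K_j$, and cut $J$ into $\lceil K\rceil$ equal windows. Their length satisfies $\ell\ge R^2/\lceil K\rceil^2$, so the posterior mean changes by at most $\sqrt\ell$ on each. Also $\ell\ge R^2/(2K^2)\ge2^{j-1}r^2$.

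If (7) fails, some window $W$ meets $P_0$ with probability at least $K^{-4}/2$. Take $A^2=C\log(2K)$, so that $\mathbb P(\omega(W)>A\sqrt\ell)\le K^{-4}/4$. By Lemma 3(i), $W$ is exposed with probability at least $K^{-4}/4$. Given $\mathcal D$ and $\mathcal O_W$, the path on $W$ is still a bridge, so Lemma 3(ii) applies. The event $F$ that the middle third of $W$ has $\mu$-mass at least $c\ell^s$ therefore has probability at least $cK^{-C_1}$. Here the constants do not depend on $\eta$ or $j_0$. Cauchy–Schwarz and (6) give
$$c^2K^{-2C_1}\le\mathbb P(F)^2\le\bar M\,\mathbb E[\mathbb 1_F/M]\le C\bar M\Delta\,\ell^{-1-s}\le C2^{-j}.$$
This is impossible if $\eta\le1/(4C_1)$ and $j_0$ is large, which proves (7).

Now suppose $x\notin B(r)$. Let $u^*\in P_0$ attain $\operatorname{dep}(x)$, and let $J$ be a gap containing $u^*$. Its endpoints are queries, so
$$2^{j_0}r<\operatorname{dep}(x)\le r+\omega(J).$$
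Choose $j$ with $R_j/4\le\omega(J)<R_j/2$. Then $j>j_0$ and $x\in P_{R_j}$. Since $\phi(f(u^*)-f(x))\le0$, every point of $J$ is an $R_j$-rival of $x$.

As $x\notin E(R_j,K_j)$, both conditions in Definition 1 fail. The failure of (b) gives $J\in\mathcal J_j$. The failure of (a), applied to every $\lceil K_j\rceil$-th left endpoint in $\mathcal J_j$, gives $\#\mathcal J_j\le2K_j^2$. Thus $P_0$ meets a member of some family $\mathcal J_j$ of at most this size. By (7),
$$\mathbb P(x\notin B(r))\le\sum_{j>j_0}2K_j^{-1}\le1/2$$
for large $j_0$. $\square$

**Proof of Theorem 2.** Fix a deterministic $h_0\ge\varepsilon^2/\kappa^2$. We first construct a functional $Z=Z(h_0)$ of the path such that
$$\|Z\|_q\le C_q,\qquad G\le h_0\,\mathbb E[Z\mid\mathcal D]\ \text{ on the event }\{\Delta(1+\bar M)\le h_0^{1+s}\}.\tag{8}$$

For each $i\ge0$ with $h_i=2^ih_0\le1$, put
$$a_i=2^{is/4},\qquad r_i=2a_i\sqrt{h_i},\qquad U_i=\{t:h_i\le d_{\min}(X,t)<2h_i\}.$$
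For each $h_i$-cell $I$ meeting $U_i$, choose a query $x_I$ within $3h_i$ of every point of $I$. There are two kinds of cells.

- If $\operatorname{dep}_X(x_I)>r_i$, each $t\in I\cap P_\varepsilon$ has $|f(t)-f(x_I)|>r_i-\varepsilon\ge a_i\sqrt{h_i}$. So $I\cap P_\varepsilon\subset\mathcal R(h_i,a_i)$.
- Otherwise Lemma 5 applies to $x_I$. Summing it over these cells shows that there are at most $C\,\mathbb E[\mathcal N_{h_i}(B(r_i))\mid\mathcal D]$ of them. By (6), each set $I\cap U_i$ contributes at most $4\Delta$ to $G$.

The bound on $G$ in (8) therefore holds with
$$Z=1+\sum_i\Big(2^{i+1}\nu(\mathcal R(h_i,a_i))+Ch_0^s\,\mathcal N_{h_i}(B(r_i))\Big).$$
Since $\nu\le1$, Lemma 4 gives $\|\nu(\mathcal R(h_i,a_i))\|_q\le Ce^{-ca_i/q}$. For $R^2\ge h$ we have $\mathcal N_h\le C(R^2/h)\mathcal N_{R^2}$. Lemmas 1 and 2, with $k>2/\eta$, then give
$$\|\mathcal N_{h_i}(B(r_i))\|_q\le C_qa_i^2h_i^{-s}=C_q2^{-is/2}h_0^{-s}.$$
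Both series converge, proving (8).

Next put $\lambda=(\mathbb E\Delta)^{1/(1+s)}+\varepsilon^2/\kappa^2$, $H=(\Delta(1+\bar M))^{1/(1+s)}$ and $\gamma=1+s/2$. Hölder's inequality and Lemma 1 give $\mathbb EH^\gamma\le C\lambda^\gamma$. Apply (8) with $h_0=\lambda$ on $\{H\le\lambda\}$, and with $h_0=2^l\lambda$ on $\{2^{l-1}\lambda<H\le2^l\lambda\}$ for $l\geq1$. The latter event has probability at most $C2^{-l\gamma}$. For a large fixed $q$, Hölder's inequality yields
$$\mathbb EG\le C_q\lambda\sum_{l\ge0}2^{\,l-l\gamma(1-1/q)}\le C\big((\mathbb E\Delta)^{1/(1+s)}+\varepsilon^2\big).$$

Finally let $\varepsilon\to0$ with the policy fixed. By Proposition 1, the expected Wasserstein distance from $\nu_\varepsilon$ to $\nu_0$ tends to zero. Every function $d_{\min}(X',\cdot)$ is 1-Lipschitz, so $\mathbb EG\to\mathbb EG_n$ and $\mathbb E\Delta\to\mathbb E\Delta_n$. $\square$

**Proof of Theorem 1.** For greedy MFDS put $g_n=\mathbb EG_n$. The tower property and Theorem 2 give
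$$g_{n+1}\le g_n-cg_n^{1+s}.\tag{9}$$
Hence $g_{n+1}^{-s}\ge g_n^{-s}+cs$, and $g_n\le C(n+1)^{-1/s}$.

For OSLA MFDS put $g_n=\mathbb E(G_n-\Delta_n)$. Consider the policy that makes $n$ OSLA queries and then one greedy query. Its expected loss is $g_n$. By (4), its expected best gain at time $n+1$ equals the expected value of $u_n$ at the greedy point. Theorem 2 bounds this below by $cg_n^{1+s}$. Since $g_n-g_{n+1}=\mathbb Eu_n(x_{n+1})$ is at least as large, (9) holds again. The final expected loss is $g_{N-1}$.

For the lower bound, (3) and Fatou's lemma show that
$$Y_h=(\mu_0\otimes\mu_0)\{|t-t'|<3h\}$$
has mean at most $Ch^s$. The $h$-neighborhood of any $N+2$ points splits into $N+2$ disjoint sets of diameter at most $2h$. By Cauchy–Schwarz its $\mu_0$-mass is at most $\sqrt{(N+2)Y_h}$. Take $h=cN^{-1/s}$ with $c$ small. As $M_0>0$ almost surely, this bound is at most $M_0/2$ with probability at least $1/2$. On that event every design has average distance at least $h/2$. $\square$

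## 5 COMPARISONS

### 5.1 FIXED DESIGNS AND THOMPSON SAMPLING

MFDS combines the posterior of the Pareto set with the locations of earlier queries. A fixed design ignores the first. Thompson sampling, by which we mean drawing $x_{n+1}$ from $\bar\nu_n=\mathbb E[\nu_0\mid\mathcal D_n]$, gives no weight to distances from earlier queries. Either omission costs a power of $N$.

**Proposition 2.** *Every fixed design has $\mathbb EG_N\ge c/N$. Thompson sampling has $\sum_N\mathbb EG_N=\infty$, so its expected loss is not $O(N^{-1-\delta})$ for any $\delta>0$.*

**Proof.** The measure $\mathbb E\nu_0$ is absolutely continuous, because $\mathbb E\mu_0$ is. For small $c$ it therefore gives mass at most $1/2$ to the $c/N$-neighborhood of any fixed design. This proves the first claim.

For Thompson sampling we first show that the queries are dense. Let $F$ be the event that a given open interval $W\subset(0,1)$ is never queried. By the conditional Borel–Cantelli lemma, $\bar\nu_n(W)\to0$ on $F$. Hence $\mathbb E[\nu_0(W)\mathbb 1_F]=0$. The event $F$ is determined by the path outside $W$ and the randomization. Given these, with positive probability a point of $W$ strictly dominates everything outside $W$, and then $\nu_0(W)=1$. So $\mathbb P(F)=0$.

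Fix $n_0$ and join each later query to a nearest earlier one. These segments connect a dense set to $X_{n_0}$, so they cover all but at most one point of each gap of $X_{n_0}$. Every tail of $\sum_nd_{\min}(X_n,x_{n+1})$ is thus at least 1, and the series diverges. Its $n$-th term has mean $\mathbb EG_n$. $\square$

### 5.2 THE MINIMAX FILLING DISTANCE

MFDS was derived from minimax-distance design (Johnson et al., 1990) by replacing a maximum with an average. By Theorem 1, ignorance of the Pareto set costs only a constant factor for the average. For the maximum it costs more.

**Theorem 3.** *For $N\ge3$,*
$$\inf_{\rm policies}\mathbb E\max_{t\in P_0}d_{\min}(X_N,t)\asymp N^{-1/s}(\log N)^{p/s},$$
*whereas the clairvoyant value of this loss has order $N^{-1/s}$.*

The proof is in *Appendix* A.6.

### 5.3 THE MATÉRN-1/2 KERNEL

**Corollary 1.** *Let the prior covariance be $\sigma^2e^{-\beta|t-u|}\Sigma$. Then $\nu_0$ exists, and the optimal and clairvoyant values have the orders given in Theorems 1 and 3, with constants depending also on $\beta$. MFDS with a Brownian surrogate for $f-f(0)$ attains order $N^{-1/s}$.*

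**Proof.** Rescale so that $\sigma^2=1/(2\beta)$ and put $v=\Sigma^{-1/2}f$. Compare $v$ with standard Brownian motion started from an independent $\mathcal N(0,\beta^{-1}\mathrm{Id})$ point. By Girsanov's theorem, the density is a constant times
$$\exp\Big(-\tfrac\beta2\|v(1)\|_2^2-\tfrac{\beta^2}2\int_0^1\|v(t)\|_2^2\,dt\Big).$$
It is bounded, so the construction of $\nu_0$ and the upper bounds transfer. It is positive, so events of Brownian probability at least $c$ keep probability at least $c'>0$. Both lower bounds are proved on such events, with $f(0)$ acting only as extra randomization. $\square$

## 6 CONCLUSIONS & FUTURE RESEARCH

The MFDS loss extends to Brownian Pareto sets, and there its dynamic program can be solved up to a constant factor with no planning at all. The rate is set by an eigenvalue of the dominance cone. For two objectives it improves without bound as their correlation approaches one.

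Our results assume one design variable, exact evaluations and exact posterior computations, and they do not identify the leading constants. The proof of Theorem 2 uses the Markov property of the prior. Whether the same inequality holds for rough priors in several design variables remains open.

## REFERENCES

Anonymous. Bayesian optimization by minimum filling distance search. Manuscript, n.d.

R. Bañuelos and R. G. Smits. Brownian motion in cones. *Probab. Theory Related Fields*, 108, 1997.

J. Bect, F. Bachoc, and D. Ginsbourger. A supermartingale approach to Gaussian process based sequential design of experiments. *Bernoulli*, 25, 2019.

J. M. Calvin, M. Hefter, and A. Herzwurm. Adaptive approximation of the minimum of Brownian motion. *J. Complexity*, 39, 2017.

J. M. Calvin and A. Žilinskas. On efficiency of a single variable bi-objective optimization algorithm. *Optim. Lett.*, 14, 2020.

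S. N. Evans. On the Hausdorff dimension of Brownian cone points. *Math. Proc. Cambridge Philos. Soc.*, 98, 1985.

R. Garbit. Brownian motion conditioned to stay in a cone. arXiv:0811.4079, 2009.

J.-B. Grill, M. Valko, and R. Munos. Optimistic optimization of a Brownian. *NeurIPS*, 2018.

N. Holden, G. F. Lawler, X. Li, and X. Sun. Minkowski content of Brownian cut points. *Ann. Inst. H. Poincaré Probab. Statist.*, 58, 2022.

M. E. Johnson, L. M. Moore, and D. Ylvisaker. Minimax and maximin distance designs. *J. Statist. Plann. Inference*, 26, 1990.

J.-F. Le Gall. Mouvement brownien, cônes et processus stables. *Probab. Theory Related Fields*, 76, 1987.

H. Luschgy and G. Pagès. Greedy vector quantization. *J. Approx. Theory*, 198, 2015.

A. Nika, S. Elahi, Ç. Ararat, and C. Tekin. Beyond grids: Multi-objective Bayesian optimization with adaptive discretization. *TMLR*, 2025.

M. Shimura. Excursions in a cone for two-dimensional Brownian motion. *J. Math. Kyoto Univ.*, 25, 1985.

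M. Zuluaga, A. Krause, and M. Püschel. ε-PAL: An active learning approach to the multi-objective optimization problem. *JMLR*, 17, 2016.

# A APPENDIX

## A.1 RELATED WORKS

Calvin et al. (2017) and Grill et al. (2018) analyze adaptive optimization of a single Brownian objective. Calvin & Žilinskas (2020) treat two twice differentiable objectives on an interval, and spend only $O(\log^2N)$ evaluations off the Pareto set. Zuluaga et al. (2016) and Nika et al. (2025) bound the number of noisy evaluations needed to approximate a front in objective space. The elimination scheme in our upper bound for Theorem 3 follows their approach. Bect et al. (2019) prove consistency of myopic uncertainty-reduction rules, without rates. We know of no earlier rate for MFDS, nor of matching bounds for filling a fractal Pareto set.

The exponent $s$ is classical in origin. For two objectives, Pareto points are two-sided cone points, whose dimension was found by Evans (1985). Constructing a measure on exceptional Brownian times as an $L^2$ limit is also an established method (Le Gall, 1987; Holden et al., 2022). The first step of A.5 adapts the limit theorems of Shimura (1985) and Garbit (2009) to our nonconvex cone.

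A recursion like (9) underlies the analysis of greedy quantization by Luschgy & Pagès (2015). There the measure is known and the exponent is the ambient dimension. Here each greedy step sees only a posterior mean, which is absolutely continuous. The new point in Theorem 2 is that the gain nevertheless obeys the smaller exponent of the hidden measure, after any adaptive design.

## A.2 PROOF OF LEMMA 2

By Lemma 1 we may assume $K$ is large. Rescale so that $R=1$. Fix a cell $I$, with arms of lengths $T_\pm$ running to the ends of the design interval. We show that, for every $k$,
$$\mathbb P(I\cap E(1,K)\ne\emptyset)\le C_kK^{-k}S_1(T_-)S_1(T_+).\tag{10}$$
Summing over cells gives the case $q=1$. The other cases follow from Lemma 1 and the inequality $\mathbb EY^q\le(\mathbb EY)^{1/2}(\mathbb EZ^{2q-1})^{1/2}$ for $0\le Y\le Z$.

Put $b=K^{1/8}$. Call a stretch of path *steep* if it contains an interval of length at most $1/K$ with oscillation at least $1/24$. A stretch of length at most $2b^2$ is steep with probability at most $Ce^{-cK}$. By (5), we may discard the event that $I$ is steep or $\omega(I)>b-1$.

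Suppose then that $t\in I$ is exceptional. Both arms $b$-survive. Extend each arm $w$ to $[0,\infty)$ and define
$$\sigma_1=0,\qquad\sigma_{j+1}=\inf\{u\ge\sigma_j+b^2:\phi(w(u))\le2b\}.$$
The intervals $[\sigma_j,\sigma_j+b^2]$ cover all points of the arm where $\phi(f-f(t))\le2$. Put $j_1=\lceil\sqrt K\rceil$.

In case (a), one arm has $\sigma_{j_1}\le T_\pm$. Otherwise there would be at most $2+2\sqrt K(b^2+1)\le K$ separated rivals.

In case (b), move within $J$ from the rival until $f$ has changed by $1/8$. On the interval traversed, $\phi(f-f(t))\le2$. It has at most three pieces in $I$ and the arms, and one has oscillation at least $1/24$. Since $I$ is not steep, some *block* $[\sigma_j,\sigma_j+2b^2]$ with $\sigma_j\le T_\pm$ is steep.

So one $b$-surviving arm, of length $T$, has either $\sigma_{j_1}\le T$ or a steep block with $j\le j_1$ and $\sigma_j\le T$. The other arm independently contributes a factor $Cb^pS_1(T_\mp)$. We bound the two possibilities in turn.

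**Many visits.** Let $F_j$ be the event that $\sigma_j\le T$, that $\phi(w)\ge-b$ on $[0,\sigma_j]$, and that $\phi(w)\ge-6b$ on $[0,T]$. Consider $v(u)=w(\sigma_j+u)-w(\sigma_j)$ for $u\le b^2$. Say that a *dip* occurs if $v\ge-5b$ throughout, $v\le-4b$ at some time, and $v(b^2)\ge0$. By scaling, a dip has probability $c>0$, independent of $b$.

A dip keeps $\phi(w)\ge-6b$ but takes it below $-b$, so it excludes $F_{j+1}$. It ends coordinatewise higher than it started, with less time remaining, so it does not lower the conditional probability of $F_j$. The strong Markov property gives $\mathbb P(F_{j+1})\le(1-c)\mathbb P(F_j)$. Hence $\mathbb P(F_{j_1})\le Ce^{-c\sqrt K}b^pS_1(T)$.

**A steep block.** Delete the stretch of length $2b^2$ starting at $\sigma_j\wedge T$ and concatenate the remaining increments. The result is a Brownian motion independent of the deleted increments. Let $b'$ be $b$ plus the deleted oscillation. If $w$ $b$-survives to time $T$, the new path $b'$-survives to time $(T-2b^2)_+$. By (2), this has conditional probability at most $C(b')^pS_1(T)$. By Cauchy–Schwarz, the total over $j\le j_1$ is at most $Cj_1b^pe^{-cK}S_1(T)$.

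Together these bounds prove (10). $\square$

## A.3 PROOF OF LEMMA 3

**(i)** We have $f\ge y$ on $W$. For $t\in W\cap P_\varepsilon$ and any $u$, it follows that $\phi(f(u)-y)\ge\phi(f(u)-f(t))\ge-\varepsilon$. So $W$ is exposed. If $t$ is counted in $L_W$ and $u\in W$, then $\phi(f(u)-f(t))\ge\phi(y-f(t))\ge-\varepsilon$. So $t\in P_\varepsilon$.

**(ii)** Rescale so that $W=[0,1]$, $f(0)=0$, $|f(1)|\le A$ and $\varepsilon\le\kappa$. Masses scale by $\ell^s$. The increments of the bridge on either half of $W$ have density at most $e^{CA^2}$ with respect to Brownian motion. Since $M_W$ is at most the sum of the inner masses of the halves, Lemma 1 gives the moment bound.

Let $V=[1/3,2/3]$, and for the moment let $f$ have free Brownian increments on $V$. Let $\Gamma$ be the set of $t\in[4/9,5/9]$ such that $\operatorname{dep}_V(t)\le\varepsilon$ and $\phi(f(e)-f(t))\ge\kappa$ at both endpoints $e$ of $V$.

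If an arm of length $T\in[1/9,2/9]$ $\varepsilon$-survives and ends with $\phi<\kappa$, then a coordinate of its endpoint lies in $[-\kappa,\kappa]$. By the Markov property at $T/2$, this has probability at most $C\kappa S_\varepsilon(T/2)$. Fix $\kappa$ so that this is at most $S_\varepsilon(T)/2$. Then $\mathbb E|\Gamma|\ge c\varepsilon^{2p}$, while Lemma 1 gives $\mathbb E|\Gamma|^2\le C\varepsilon^{4p}$. By the Paley–Zygmund inequality, for some $C_2$,
$$\mathbb P\big(|\Gamma|\ge c\varepsilon^{2p},\ \omega(V)\le C_2\big)\ge c.$$

Return to the bridge. The value $f(1/3)$ and the increments on $V$ have a joint density with respect to Lebesgue measure times Wiener measure, given by a ratio of Gaussian densities. It is at least $e^{-CA^2}$ when $\omega(V)\le C_2$ and $f(1/3)\in[-A-C_2-1,-A-C_2]^m$. So with probability at least $e^{-CA^2}$, we have $|\Gamma|\ge c\varepsilon^{2p}$ and $f\le y=-A$ on $V$.

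Given this, with probability at least $c$ both outer thirds stay within $\kappa$ of their chords. Each chord rises coordinatewise as it leaves $V$. A point $u$ in the outer third adjoining $e$ then has $f(u)\ge f(e)-\kappa$, so $\phi(f(u)-f(t))\ge0$ for $t\in\Gamma$. For $u\in W^c$, exposure gives $\phi(f(u)-f(t))\ge\phi(f(u)-y)\ge-\varepsilon$. Thus $\Gamma\subset P_\varepsilon$.

Finally, some point of $W$ has $f\le y$, so every point of $P_\varepsilon\cap W^c$ is counted in $L_W$. $\square$

## A.4 PROOF OF LEMMA 4

We handle the random normalization of $\nu$ by comparing each window with its resampled version. Let $W,\ell,A$ be as in Lemma 3. Let $F\subset\{\omega(W)\le A\sqrt\ell\}$ satisfy $\mathbb P(F\mid\mathcal O_W)\le\delta$. We claim that
$$\mathbb E[\nu(W)\mathbb 1_F]\le e^{CA^2}\sqrt\delta\;\mathbb E\nu(W).\tag{11}$$
By Lemma 3(i), $\nu(W)\mathbb 1_F$ vanishes unless $W$ is exposed, and it is at most
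$$\mathbb 1_F\Big(1+\frac{M_W}{\ell^s}\Big)\frac{\ell^s}{\ell^s+L_W}.$$
When $W$ is exposed, Lemma 3(ii) gives $\mathbb E[\nu(W)\mid\mathcal O_W]\ge e^{-CA^2}\ell^s/(\ell^s+L_W)$. Cauchy–Schwarz and the moment bound in Lemma 3(ii) now prove (11).

We will fix a small $\theta$, then a large integer $k$, and may then assume that $a$ is large. Put $Q=\lceil a\rceil$ and $\ell_j=Q^{-j}$. For $t$ off the grids, let the *level-$j$ window* $W_j(t)$ be the $\ell_j$-cell containing $t$ together with its neighbors. These windows are nested in $j$, and the $\nu$-masses of all windows at one level sum to at most 3. Put $\alpha_j(t)=\omega(W_j(t))/\sqrt{\ell_j}$.

Let $j_*$ be the largest $j$ with $\ell_j\ge\min(3h,1)$, so that $h\le\ell_{j_*}\le3Qh$. Put $b=a/\sqrt{3Q}$ and $b_j=b+j_*-j$. Every $t\in\mathcal R(h,a)$ has $\alpha_{j_*}(t)\ge b$, so there is a smallest $j\le j_*$ with $\alpha_j(t)\ge b_j$. The probability that some $t$ has $j<k$ is at most $CQ^ke^{-cb^2}$. For the other $t$, we have $\alpha_{j-i}(t)\le2b_j$ for $1\le i\le k$. We distinguish two cases.

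**Case 1: $\alpha_{j-i}(t)\le\theta b_j$ for some $1\le i\le k$.** Take $W=W_{j-i}(t)$ and $A=\theta b_j$. Let $F$ be the event that $\omega(W)\le A\sqrt{|W|}$ and some level-$j$ window in $W$ has oscillation at least $b_j\sqrt{\ell_j}$. The chord of $W$ contributes at most $3A\sqrt{\ell_j/Q}$ to that oscillation. So (11) applies with $\delta=CQ^ke^{-cb_j^2}$.

**Case 2: $\theta b_j<\alpha_{j-i}(t)\le2b_j$ for all $1\le i\le k$.** Take $W=W_{j-k}(t)$ and $A=2b_j$. Let $F$ be the event that a nested chain of windows starting at $W$ satisfies these bounds. There are at most $3Q^k$ chains. For each level $l$ with $j-k<l<j-1$, one of the at most two intervals in $W_l\setminus W_{l+1}$ has oscillation at least
$$\tfrac12(\theta-2/\sqrt Q)\,b_j\sqrt{\ell_l}\ge\theta b_j\sqrt{\ell_l}/3.$$

Write the bridge on $W$ as a Brownian motion plus a linear function. Outside an event of probability $Ce^{-ckb_j^2}$, the linear function changes by at most $(\sqrt k+2)b_j\sqrt{|W|}$ on $W$. On $W_l$ it then changes by at most $3(\sqrt k+2)b_j\sqrt{\ell_l/Q}\le\theta b_j\sqrt{\ell_l}/6$. The $k-2$ intervals are disjoint, so the Brownian oscillations on them are independent. Hence (11) applies with $\delta=C_kQ^ke^{-c(k-2)\theta^2b_j^2}$.

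Choose $\theta$ small enough that $\sqrt\delta$ outweighs $e^{CA^2}$ in Case 1, and then $k$ large enough that it does in Case 2. Sum (11) over windows, over $i$ and over $j$. The total is at most $CQ^ke^{-cb^2}\le Ce^{-c'a}$. $\square$

## A.5 PROOF OF PROPOSITION 1

**Conditioned arms converge.** Condition an arm $w$ of length $T$ to $\varepsilon$-survive. For $0<\delta<T$, the cone fact and the Markov property show that the law of $(w+\varepsilon)|_{[\delta,T]}$ converges in total variation. Under the limit, $\phi>0$ on $[\delta,T]$ and the endpoint has a density.

If $\sup_{[0,\delta]}|w|>\zeta$, then for some $j\ge1$ the oscillation on $[2^{-j}\delta,2^{1-j}\delta]$ exceeds $\zeta/(2j^2)$. This is independent of survival up to $2^{-j}\delta$. By (2), the conditional probability is at most
$$C_T\sum_{j\ge1}(2^{-j}\delta)^{-p/2}\exp\big(-c\zeta^22^j/(j^4\delta)\big).$$
This tends to zero with $\delta$, uniformly in $\varepsilon$. So the conditioned arm converges in law in the uniform topology.

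**The measures converge.** Fix $0<t<t'<1$ with midpoint $\bar t$, and condition the four arms in (3) to survive. The event in (3) becomes
$$\operatorname{dep}_{[\bar t,1]}(t)\le\varepsilon,\qquad\operatorname{dep}_{[0,\bar t]}(t')\le\varepsilon'.$$
Both depths are continuous functions of the arms, and in the limit neither has an atom at zero. Indeed, given the arms of $t'$, the first depth is a function of $f(t)-f(\bar t)$ that increases strictly along the diagonal, and this vector has a density. The second depth is symmetric.

Thus $(\varepsilon\varepsilon')^{-2p}\mathbb P(t\in P_\varepsilon,t'\in P_{\varepsilon'})$ converges as $\varepsilon,\varepsilon'\to0$. By (3) and dominated convergence, so does $\mathbb E[\mu_\varepsilon(\chi)\mu_{\varepsilon'}(\chi)]$ for every continuous $\chi$. Hence $\mu_\varepsilon(\chi)$ is Cauchy in $L^2$. A countable dense family of $\chi$ yields $\mu_0$, and (2) gives $\mathbb E\mu_0(dt)\le C(t(1-t))^{-p/2}dt$.

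**The limit is carried by Pareto points.** The set of $t$ for which $\phi(f(u)-f(t))<\zeta$ at some $u$ with $|u-t|>\delta$ is open. By Fatou's lemma and the first step, its expected $\mu_0$-mass tends to zero with $\zeta$. So $\mu_0$-almost every $t$ has $\phi(f(u)-f(t))>0$ for all $u\ne t$.

**The mass is positive.** Fix $A\ge1$, let $1/\ell$ be an integer, and let $\varepsilon\le\kappa\sqrt\ell$. Write $1=\sum_W\nu_\varepsilon(W)$, summing over $\ell$-cells. Lemmas 4 and 3(i) give
$$\mathbb P(M_\varepsilon\le\ell^s)\le Ce^{-cA}+\sum_W\mathbb P(W\text{ is exposed},\ L_W\le\ell^s).$$
On each event in the sum, Lemma 3(ii) and Markov's inequality give conditional probability at least $c_A$ that $c\ell^s\le\mu_\varepsilon(W)\le C_A\ell^s$ and $\mu_\varepsilon(W^c)\le\ell^s$. In that case $\nu_\varepsilon(W)\ge c$ and $M_\varepsilon\in[c\ell^s,C_A\ell^s]$. The sum is therefore at most $C_A\mathbb P(c\ell^s\le M_\varepsilon\le C_A\ell^s)$. Letting $\varepsilon\to0$ gives
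$$\mathbb P(M_0=0)\le Ce^{-cA}+C_A\mathbb P(c\ell^s\le M_0\le C_A\ell^s).$$
Now let $\ell\to0$ and then $A\to\infty$. $\square$

## A.6 PROOF OF THEOREM 3

Put $h_N=((\log N)^p/N)^{1/s}$ and fix an integer $q>1/s$. By Theorem 1 the values are positive, so we may assume $N$ is large. Lemma 1 implies
$$\|\mathcal N_h(P_R)\|_q\le C_qR^{2p}/h\qquad(h\le R^2\wedge1).\tag{12}$$
In particular $\mathbb P(\mathcal N_h(P_0)>N)\le C(Nh^s)^{-q}$. Integrating in $h$ gives the clairvoyant upper bound. The clairvoyant lower bound follows from Theorem 1.

**Upper bound.** Put $r_h=C_3\sqrt{h\log N}$. Let $\Omega$ be the event that all dyadic cells of length $h\ge N^{-1/s}$ have oscillation at most $r_h$. For large $C_3$, $\mathbb P(\Omega^c)\le N^{-1/s}$.

Start with $[0,1]$ active, and proceed level by level until the budget ends. At level $h$, let $X$ be the current queries. Bisect each active cell whose left endpoint $x$ has $\operatorname{dep}_X(x)\le r_h$, making its halves active. Drop the other cells.

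On $\Omega$, no cell meeting $P_0$ is dropped at a level $h\ge N^{-1/s}$. Since $\operatorname{dep}(x)$ is attained in $P_0$, hence in an active cell, we also have $\operatorname{dep}(x)\le\operatorname{dep}_X(x)+r_h$. So every bisected cell meets $P_{2r_h}$. By (12), on $\Omega$ the cost of reaching level $h$ is bounded by a variable of $L^q$ norm at most $C(\log N)^ph^{-s}$. For dyadic $h\ge h_N$, the probability that $\Omega$ holds and the loss exceeds $h$ is thus at most $C(h_N/h)^{sq}$. Summing over $h$ gives expected loss at most $Ch_N$.

**Lower bound.** Let $1/h$ be a large integer, $L=\log(1/h)$ and $r=\theta\sqrt{hL}$, with $\theta$ a small constant. By (2), (12) and the Paley–Zygmund inequality, with probability at least $c$ there are at least $cr^{2p}/h$ cells of length $h$ with left endpoint in $P_r$. Choose $h\asymp h_N$ so that this number is at least $5(N+2)$. With probability tending to one, the endpoint values of every cell differ by at most $C_4\sqrt{hL}$.

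Run any policy. Call a cell *free* if neither it nor a neighbor contains a query. At most $4(N+2)$ cells are not free. Let $U$ be the complement of the interiors of the free cells. Given the data and $f|_U$, the paths on the free cells are independent bridges.

Call a free cell *promising* if its left endpoint $x$ has $\operatorname{dep}_U(x)\le r$ and its endpoint values differ by at most $C_4\sqrt{hL}$. This is determined by the conditioning, and with probability at least $c$ there are at least $N$ promising cells. Independently in each of them,
$$f(x+\theta h)<f(x)-r$$
holds with conditional probability at least $ch^{C\theta}$. For small $\theta$ and large $N$, this exceeds $N^{-1/2}$.

So with probability bounded below, some promising cell has $\operatorname{dep}(x)>r\ge\operatorname{dep}_U(x)$. A point attaining $\operatorname{dep}(x)$ then lies in $P_0\setminus U$. It is in a free cell, at distance at least $h$ from every query. $\square$
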